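# Which Linear Estimation Problems Need Only Limited Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note considers agents that estimate their scalar states from one absolute measurement each, of variance at most one, and from linear measurements that involve boundedly many agents. The noises are independent and the coefficient patterns come from a given catalog. We call cooperation limited if, for every additive tolerance, least squares on neighborhoods of a fixed radius attains the centralized average mean square error within that tolerance, on all graphs and for all noise variances. We prove that cooperation is limited if and only if every sensor involves at most two agents or the catalog is finite up to scaling. The excess error at radius $r$ is at most $3/(r+1)$ in the first case, and $O(1/\log r)$ for finite catalogs with integer coefficients. For every catalog that is neither pairwise nor finite, a constant excess error persists on some bounded-degree networks up to a radius logarithmic in their size.**

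***Index Terms*—Distributed estimation; Least squares; Local algorithms; Fundamental limits.**

## I. Introduction

An agent in a sensor network can improve the estimate of its state by collecting data from farther away. We are interested in how far it has to look before the remaining data become almost useless.

Rossi, Frasca, and Fagnani [1] studied this question when the agents measure their own states and the differences with their neighbors. They proved that a gradient algorithm is nearly optimal after a number of steps that does not grow with the network. With absolute variance $\nu^2$, relative variance $\sigma^2$ and maximum degree $d_{\max}$, their bound is of order $1+d_{\max}\nu^2/\sigma^2$, up to a logarithm. It thus diverges when the sensors become accurate or numerous. They concluded by noting the lack of a systematic account of how much cooperation estimation requires.

In this note, we determine exactly which families of linear sensors need only limited cooperation, uniformly in the graph and in the noise variances. An example illustrates the answer. Consider sensors that measure $x_i-gx_j$, with known gains $g$, and sensors that measure $x_i+x_j-x_l$. With the first kind alone, cooperation is limited whatever the gains are. With both kinds, it is limited if the gains come from a fixed finite set, but not if they may range over an interval, however short.

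Previous locality results for least squares and related optimization problems [2]–[6] give exponential decay with distance. As in the classical bound for banded matrices [7], their rates deteriorate with a condition number or a similar spectral quantity. For relative measurements, Barooah and Hespanha [8] proved that estimates on growing subgraphs of a fixed infinite graph converge. For discrete states, El Alaoui and Montanari [9] proved that local estimators are nearly optimal on amenable graphs, given a little side information, and can fail on random regular graphs. Our upper bounds assume nothing about conditioning, degrees, or expansion. They are additive and averaged over the agents; a multiplicative guarantee like that of [1] cannot be uniform in the variances (Remark 1).

The two positive cases have different explanations. For pairwise sensors, we combine walk expansions [10] with a reversal of the walks. For finite catalogs the reason is arithmetic. Lück [11] observed that a sparse matrix with bounded integer entries has few small nonzero singular values, and Elek [12] used this fact to estimate Betti numbers locally. Thom [13] connected such estimates with Diophantine approximation, and Jaikin-Zapirain [14] extended Lück's theorem to complex coefficients for sofic groups. These results do not apply directly here, because the variances are arbitrary real numbers and the degrees are unbounded. Our main step shows that, for a finite catalog, the total precision of the sensors can be lowered to a constant per agent with little effect on the optimal error.

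*Paper organization:* Section II defines the problem and states the main theorem. Sections III and IV treat pairwise and finite catalogs, respectively. Section V contains the lower bounds, and Section VI discusses open questions.

*Notation:* Boldface letters denote vectors and $\|\cdot\|_F$ is the Frobenius norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. Logarithms are natural. The letter $C$ denotes positive constants whose value may change from line to line.

## II. Sensor types and local estimates

Each agent $i\in\{1,\dots,N\}$ has an unknown state $\bar x_i\in\mathbb R$ and an unbiased absolute measurement $x_i^0$ of variance $\nu_i^2>0$. We set $\hat\nu=\max_i\nu_i$. There are also finitely many measurements
$$b_a=\mathbf h_a^\top\bar{\mathbf x}+n_a,$$
where $\mathbf h_a\neq\mathbf 0$ and $n_a$ has mean zero and variance $1/w_a>0$. All noises are independent. Measurement $a$ *involves* the agents in the support of $\mathbf h_a$. Two agents are adjacent in the graph $\mathbb G$ if some measurement involves both, and $B_r(i)$ is the ball of radius $r$ around $i$ in $\mathbb G$.

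The least-squares estimate $\mathbf x^*$ minimizes
$$\Phi(\mathbf x)=\sum_i\nu_i^{-2}(x_i-x_i^0)^2+\sum_aw_a(\mathbf h_a^\top\mathbf x-b_a)^2 .$$
It is unbiased and has covariance $M^{-1}$, where
$$M=\operatorname{diag}(\nu_i^{-2})+\sum_aw_a\mathbf h_a\mathbf h_a^\top .$$
For a set $B$ of agents, let $M^B$ be the analogous matrix on $\mathbb R^B$, built from the measurements that involve only agents of $B$. If agent $i$ solves the least-squares problem on $B_r(i)$, its error variance is
$$V_r(i)=\big((M^{B_r(i)})^{-1}\big)_{ii}.$$
We put $V_\infty(i)=(M^{-1})_{ii}$ and $H_r=\frac1N\sum_iV_r(i)$ for $0\le r\le\infty$. By the Gauss–Markov theorem, $V_r(i)$ is the least variance of a linear unbiased estimate based on the data in $B_r(i)$. In particular, adding data or increasing precisions cannot increase these variances.

Under Gaussian noise, $V_r(i)$ is also the minimax mean square error among all functions of these data. Hence a lower bound on $H_r$ applies to every algorithm that uses $r-1$ rounds of communication on $\mathbb G$, whatever the size of its messages.

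The *type* of measurement $a$ is the list of nonzero entries of $\mathbf h_a$, up to order and to a common factor. A *catalog* $\mathcal S$ is a set of types with at most $k$ entries each, for some finite $k$. It is *pairwise* if one can take $k=2$. The catalog of [1] is $\{(1,-1)\}$. A *network over* $\mathcal S$ is any choice of $N$, of measurements with types in $\mathcal S$, and of positive variances. We define
$$\Gamma_{\mathcal S}(r)=\sup\frac{H_r-H_\infty}{\hat\nu^2},$$
with the supremum over all networks over $\mathcal S$. We say that $\mathcal S$ needs *limited cooperation* if $\Gamma_{\mathcal S}(r)\to0$ as $r\to\infty$.

**Theorem 1** (Dichotomy)**.** *A catalog needs limited cooperation if and only if it is pairwise or finite. More precisely:*

*(a) If $\mathcal S$ is pairwise, then $\Gamma_{\mathcal S}(r)\le 3/(r+1)$.*

*(b) If $\mathcal S$ is finite, then $\Gamma_{\mathcal S}(r)\to0$. If moreover its types are integer vectors of squared norm at most $c$, then*
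$$\Gamma_{\mathcal S}(r)\le\frac{4+\log c}{\log r}+\frac{k}{4r}\qquad(r\ge2).$$

*(c) If $\mathcal S$ is neither pairwise nor finite, there are $\varepsilon_0,C>0$ with the following property. For every $r\ge1$, some network over $\mathcal S$ with at most $C^r$ agents and degrees at most $C$ has $H_r-H_\infty\ge\varepsilon_0\hat\nu^2$.*

The three parts follow from Propositions 2, 8 and 11.

**Remark 1** (Additive tolerance)**.** *Consider relative measurements on a cycle with $N>2r+1$ and $\nu_i=1$. As the relative noise vanishes, $H_r\to1/(2r+1)$ and $H_\infty\to1/N$. Thus the order in (a) is optimal, and $H_r/H_\infty$ has no uniform bound. On networks where $H_\infty/\hat\nu^2$ is bounded away from zero, additive and multiplicative guarantees are equivalent.*

## III. Pairwise measurements

Pairwise measurements with arbitrary gains do not define a resistor network. We work instead with a random walk that need not be reversible. The resulting bound compares the excess error of each agent with its own absolute variance.

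**Proposition 2** (Pairwise catalogs)**.** *If every measurement involves at most two agents, then*
$$\frac1N\sum_i\frac{V_r(i)-V_\infty(i)}{\nu_i^2}\le\frac1{\lfloor r/3\rfloor+1}.\tag{1}$$

*Proof.* Since $V_r(i)\le\nu_i^2$ and $V_r(i)$ is nonincreasing in $r$, we may assume $r=3n$ with $n\ge1$. Let $\mu_i\ge\nu_i^{-2}$ be the contribution to $M_{ii}$ of the measurements that involve $i$ alone, including the absolute one. Regard every other measurement $a$ as an edge of a multigraph and put $c_{ai}=\sqrt{w_a}\,h_{a,i}$. Then $M_{ii}=\mu_i+\sum_{a\ni i}c_{ai}^2$.

Consider the walk that, when at $i$, crosses edge $a$ with probability $c_{ai}^2/M_{ii}$ and dies with probability $\mu_i/M_{ii}$. For a finite walk $\omega$, let $P(\omega)$ be the product of its step probabilities. Let $g(\omega)$ be the product of the factors $-c_{aj}/c_{ai}$ over its steps from $i$ to $j$ along $a$. If $\omega$ goes from $i$ to $u$ and $\overleftarrow\omega$ is its reversal, then
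$$M_{ii}\,P(\omega)g(\omega)^2=M_{uu}\,P(\overleftarrow\omega).\tag{2}$$
Let $\Delta$ be the diagonal of $M$ and $J=I-\Delta^{-1}M$. The entries of $J^t$ are sums of $P(\omega)g(\omega)$ over walks of length $t$. Both $M$ and $2\Delta-M$ are positive definite, so $M^{-1}=\sum_tJ^t\Delta^{-1}$. The same expansion holds for principal submatrices of $M$ and for every $M^B$.

We first bound a local variance. Let $\pi_u$ be the probability that the walk from $u$ dies without returning to $u$ and without leaving $B_{2n-1}(u)$. We claim that
$$M_{uu}\,\pi_u\,V_{2n}(u)\le1.\tag{3}$$
Apply the expansion to the subnetwork on $B_{2n}(u)$. For a closed walk, (2) gives
$$|P(\omega)g(\omega)|=\sqrt{P(\omega)P(\overleftarrow\omega)}\le\tfrac12\big(P(\omega)+P(\overleftarrow\omega)\big).$$
Summing over closed walks at $u$, we see that $M_{uu}V_{2n}(u)$ is at most the expected number of visits to $u$ in the subnetwork. This number is the reciprocal of the probability of no return. That probability is at least $\pi_u$, because the step probabilities from $B_{2n-1}(u)$ are those of the full network. This proves (3).

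Now fix $i$ and $l\in\{1,\dots,n\}$. Put $O=B_{l-1}(i)$ and $Z=B_l(i)\setminus O$. Let $\Omega_{i,l}$ be the set of walks from $i$ that stay in $O$ until their last step, which enters $Z$. Let $\boldsymbol\zeta$ be a centered Gaussian vector with covariance $(M^{B_r(i)})^{-1}$. The rows of $M^{B_r(i)}$ indexed by $O$ agree with those of $M$ and vanish outside $O\cup Z$. Hence, given $\boldsymbol\zeta_Z$, the variable $\zeta_i$ has variance $((M_{OO})^{-1})_{ii}\le V_\infty(i)$ and mean
$$\sum_{\omega\in\Omega_{i,l}}P(\omega)g(\omega)\,\zeta_{u(\omega)},$$
where $u(\omega)$ is the endpoint of $\omega$.

We have $\sum_{\Omega_{i,l}}P(\omega)\le1$. Moreover, $\mathbb E\zeta_u^2\le V_{2n}(u)$ for $u\in Z$, since $B_{2n}(u)\subseteq B_r(i)$. The law of total variance, the Cauchy–Schwarz inequality and (2) yield
$$\mu_i\big(V_r(i)-V_\infty(i)\big)\le\sum_{\omega\in\Omega_{i,l}}M_{uu}V_{2n}(u)\,P(\overleftarrow\omega)\frac{\mu_i}{M_{ii}},\qquad u=u(\omega).\tag{4}$$
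This also holds for $l=0$, if $\Omega_{i,0}$ consists of the walk of length zero.

The factor $P(\overleftarrow\omega)\mu_i/M_{ii}$ is the probability that the walk from $u$ follows $\overleftarrow\omega$ and then dies. This trajectory does not return to $u$ and stays in $B_{2n-1}(u)$. It determines $\omega$, $i$, and $l=\operatorname{dist}(i,u)$. Summing (4) over $i$ and $l$, we therefore obtain
$$(n+1)\sum_i\mu_i\big(V_r(i)-V_\infty(i)\big)\le\sum_uM_{uu}V_{2n}(u)\pi_u\le N.\qquad\square$$

## IV. Finite catalogs

Throughout this section $\mathcal S$ is finite, and we use the following normalization.

**Assumption 1.** *All $\nu_i$ equal $1$ and all $\mathbf h_a$ have unit norm.*

This entails no loss of generality. We scale all variances so that $\hat\nu=1$ and absorb the norm of $\mathbf h_a$ into $w_a$. We then add the type $(1)$ to $\mathcal S$ and regard any excess precision $\nu_i^{-2}-1>0$ as a separate measurement of that type. This last step changes none of the matrices $M^B$.

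### A. Small eigenvalues

We need to know that Gram matrices of independent measurement vectors have few small eigenvalues. For sofic approximations of a group, such a bound is in essence the theorem of [14]. As our sparsity patterns are arbitrary, we give a direct proof. It uses the resultant technique of Gel'fond's transcendence criterion; see [15] for a version with multiplicities. This subsection is not needed for integer types.

For a nonzero polynomial $P$ in $n$ variables, let $m(P)$ be the mean of $\log|P|$ on the unit torus. Let $\|P\|_1$ be the sum of the moduli of its coefficients. We use two classical facts [16]: $m(P)\ge0$ if $P$ has integer coefficients, and for all complex $P$,
$$\|P\|_1\le2^{n\deg P}e^{m(P)}.\tag{5}$$
Put $s(P)=\deg P+m(P)$. Given $\mathbf z\in\mathbb R^n$, let $m_\lambda(P)$ be the mean of $\log|P(\mathbf z+\lambda\mathbf v)|$ over $\mathbf v$ in the unit torus.

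**Lemma 3** (Integer polynomials)**.** *Let $z_1,\dots,z_n$ be algebraically independent over $\mathbb Q$ and let $\varepsilon\in(0,1)$. There is $\lambda_0\in(0,1)$ such that*
$$m_\lambda(P)\ge-\varepsilon\,s(P)\log(1/\lambda)\tag{6}$$
*for all $0<\lambda\le\lambda_0$ and all nonzero integer polynomials $P$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Both sides of (6) are additive under products, so we may take $P$ irreducible. By induction, we may assume that its degree $d$ in the last variable is positive. Then $1\le d\le s:=s(P)$.

By (5), only finitely many $P$ have $s\le4/\varepsilon$. For each of them $m_\lambda(P)\to\log|P(\mathbf z)|>-\infty$, so (6) holds for small $\lambda$. Suppose now that $s>4/\varepsilon$ and that (6) fails. The constants below depend only on $\mathbf z$.

Let $R$ be the resultant, in the last variable, of $P$ and its derivative in that variable. Since $P$ is irreducible, $R$ is a nonzero integer polynomial in $n-1$ variables. It is a Sylvester determinant of order $2d-1$. By (5), the entries of this determinant are at most $e^{Cs}$ on the unit torus, and they have degree at most $s$. Hence $s(R)\le C_1ds$ for some $C_1\ge1$.

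Fix $\mathbf u=(z_j+\lambda v_j)_{j<n}$ with $|v_j|=1$, and write
$$P(\mathbf u,z_n+t)=\sum_{j=0}^dc_jt^j.$$
All $|c_j|$ are at most $e^{Cs}$. Applying (5) to $P(\mathbf z+\lambda\,\cdot)$ and using the failure of (6), we also get $|c_j|\lambda^j\le2^{ns}\lambda^{\varepsilon s}$. Thus
$$|c_j|\le2^{ns}\lambda^{\varepsilon s/2}\qquad\text{for }j\le\varepsilon s/2.$$
Resultants are invariant under translation, so $R(\mathbf u)$ is the Sylvester determinant formed from the $c_j$. Put $h=\lceil\varepsilon d/4\rceil$, which is at most $\min\{d,\varepsilon s/2\}$. The columns corresponding to $1,t,\dots,t^{h-1}$ involve only $c_0,\dots,c_h$. After we divide these columns by $\lambda^{\varepsilon s/2}$, all entries are still at most $e^{Cs}$. Therefore
$$m_\lambda(R)\le ds\Big(C-\frac{\varepsilon^2}{8}\log\frac1\lambda\Big).$$
The induction hypothesis with tolerance $\varepsilon^2/(16C_1)$ gives $m_\lambda(R)\ge-ds\frac{\varepsilon^2}{16}\log\frac1\lambda$. The two bounds are incompatible when $\lambda$ is below a threshold independent of $P$. $\square$

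**Lemma 4** (Small eigenvalues)**.** *For every $\eta>0$ there is $\lambda\in(0,1)$, depending only on $\mathcal S$ and $\eta$, with the following property. The Gram matrix $K$ of any $q$ linearly independent unit vectors with types in $\mathcal S$ has at most $\eta q$ eigenvalues below $\lambda^2$.*

*Proof.* Arrange the vectors as rows and choose an invertible $q\times q$ submatrix $A$. Since $AA^\top\preceq K$, it suffices to bound the number $j$ of singular values of $A$ below $\lambda$. The constants below depend only on $\mathcal S$.

The possible entries of $A$ form a finite set. The field that they generate is a finite extension of $\mathbb Q(\mathbf z)$, for some algebraically independent $z_1,\dots,z_n$. Let $\boldsymbol\omega\in\mathbb R^\ell$ list a basis of this extension. Each element $\xi$ of the field determines a matrix $R_\xi$ over $\mathbb Q(\mathbf z)$ by $R_\xi\boldsymbol\omega=\xi\boldsymbol\omega$, and $\xi\mapsto R_\xi$ is a ring homomorphism. Fix a nonzero integer polynomial $\varphi$ that clears the denominators of $R_\xi$ for all possible entries $\xi$.

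Replace each entry $\xi$ of $A$ by the block $\varphi R_\xi$. We obtain a matrix $\hat A$ of integer polynomials, and $P=\det\hat A$ is nonzero because $A$ is invertible. Each row of $\hat A$ has at most $k\ell$ nonzero entries, taken from a fixed finite set. Hence $s(P)\le Cq$ by Hadamard's inequality, and for $\mathbf v$ in the unit torus,
$$\|\hat A(\mathbf z)\|_F^2\le Cq,\qquad\|\hat A(\mathbf z+\lambda\mathbf v)-\hat A(\mathbf z)\|_F^2\le Cq\lambda^2 .$$

Since $\hat A(\mathbf z)(\mathbf x\otimes\boldsymbol\omega)=\varphi(\mathbf z)(A\mathbf x)\otimes\boldsymbol\omega$, the matrix $\hat A(\mathbf z)$ has norm at most $C\lambda$ on a subspace of dimension $j$. If $\Pi$ is the orthogonal projection onto this subspace, then
$$\big\|\hat A(\mathbf z+\lambda\mathbf v)\,(\lambda^{-1}\Pi+I-\Pi)\big\|_F^2\le Cq.$$
The arithmetic–geometric mean inequality for the squared singular values gives $|P(\mathbf z+\lambda\mathbf v)|\le e^{Cq}\lambda^j$. Comparing with (6), we get
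$$j\le Cq\Big(\varepsilon+\frac1{\log(1/\lambda)}\Big).$$
It remains to choose first $\varepsilon$ and then $\lambda$ small. $\square$

### B. Discarding excess precision

We call a pair of nonnegative numbers $(\eta,\kappa)$ *admissible* if, in every normalized network over $\mathcal S$, each Gram matrix $K$ of independent measurement vectors admits a matrix $\tilde K\succeq K$ with
$$\operatorname{rank}(\tilde K-K)\le\eta N,\qquad\tilde K_{aa}\le2,\qquad\det\tilde K\ge e^{-\kappa N}.\tag{7}$$
By Lemma 4, every $\eta>0$ belongs to an admissible pair: raise the eigenvalues below $\lambda^2$ to $\lambda^2$ and take $\kappa=2\log(1/\lambda)$. For integer types of squared norm at most $c$, the pair $(0,\log c)$ is admissible with $\tilde K=K$. Indeed, before normalization the Gram determinant is a positive integer.

To handle unbounded degrees, we write $M$ as an average over bases. The next lemma is a form of Fujishige's lexicographically optimal base [17]. A *basis* is a set of measurements whose vectors form a basis of the span of all the $\mathbf h_a$.

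**Lemma 5** (Random basis)**.** *There is a random basis $\mathcal B$, with $p_a=\mathbb P(a\in\mathcal B)>0$ for all $a$, that has the following property. Put $\theta_a=w_a/p_a$ and $S_\tau=\{a:\theta_a>\tau\}$. Then, for every $\tau$, the vectors of $\mathcal B\cap S_\tau$ span those of $S_\tau$.*

*Proof.* Maximize $\sum_aw_a\log p_a$ over the convex hull of the indicator vectors of the bases. Every measurement belongs to a basis, so the maximizer $\mathbf p$ is positive. Write it as the mean indicator vector of a random basis. By first-order optimality, $\mathbf p$ also maximizes the linear functional with coefficients $\theta_a$. Hence every basis that occurs has maximal $\theta$-weight.

Suppose that $a\in S_\tau$ were not spanned by $\mathcal B\cap S_\tau$. Its expansion in $\mathcal B$ would then use an element outside $S_\tau$. Exchanging that element for $a$ would increase the weight. $\square$

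**Proposition 6** (Capping the precisions)**.** *Let $(\eta,\kappa)$ be admissible and $T>1$. There are precisions $0<w_a'\le\min\{w_a,T\}$ with $\sum_aw_a'\le TN$ such that $M'=I+\sum_aw'_a\mathbf h_a\mathbf h_a^\top$ satisfies*
$$\frac1N\operatorname{tr}M'^{-1}\le H_\infty+\eta+\frac{4+\kappa}{\log T}.$$

*Proof.* Put $\theta_a'=\min\{\theta_a,T\}$ and $w_a'=p_a\theta_a'$. The bounds on $w'$ follow from $p_a\le1$ and $\sum_ap_a\le N$. We shall bound the loss at each threshold $\tau\in[1,T)$ and then average over $\log\tau$.

Write $M'=X_\tau+Y_\tau$, where
$$X_\tau=I+\sum_{a\notin S_\tau}w_a\mathbf h_a\mathbf h_a^\top,\qquad Y_\tau=\sum_{a\in S_\tau}w_a'\mathbf h_a\mathbf h_a^\top ,$$
and let $\rho$ be the rank of $Y_\tau$. The matrix $M-X_\tau$ also has rank $\rho$ and lies between $0$ and $M$. Therefore $\operatorname{tr}(X_\tau M^{-1})\ge N-\rho$. Moreover,
$$\begin{aligned}\operatorname{tr}(X_\tau M'^{-1})&=N-\operatorname{tr}(Y_\tau M'^{-1})\le N-\operatorname{tr}\big(Y_\tau(M'+\tau I)^{-1}\big)\\&=\operatorname{tr}\big((X_\tau+\tau I)(M'+\tau I)^{-1}\big)\\&\le\tau^{-1}\operatorname{tr}X_\tau+\operatorname{tr}(I+Y_\tau/\tau)^{-1}.\end{aligned}$$
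Since $X_\tau\succeq I$ and $M'^{-1}\succeq M^{-1}$, we deduce that
$$\operatorname{tr}(M'^{-1}-M^{-1})\le\operatorname{tr}\big(X_\tau(M'^{-1}-M^{-1})\big)\le\frac{\operatorname{tr}X_\tau}\tau+\psi(\tau),\tag{8}$$
where $\psi(\tau)=\operatorname{tr}(I+Y_\tau/\tau)^{-1}-(N-\rho)$. The first term satisfies
$$\int_1^T\frac{\operatorname{tr}X_\tau}{\tau}\,\frac{d\tau}\tau\le N+\sum_a\frac{w_a}{\theta_a}\le2N.\tag{9}$$

For the second term, note that $Y_\tau$ is the expectation of $\sum_{a\in\mathcal B\cap S_\tau}\theta_a'\mathbf h_a\mathbf h_a^\top$. By Lemma 5, this random matrix always has rank $\rho$. Let $K$ be the Gram matrix of $\mathcal B$, let $\tilde K$ be as in (7), and let $\Theta=\operatorname{diag}(\theta_a')_{a\in\mathcal B}$. For these three matrices, a subscript $\tau$ denotes restriction to the indices with $\theta_a'>\tau$. The nonzero eigenvalues of the random matrix are then those of $\Theta_\tau^{1/2}K_\tau\Theta_\tau^{1/2}$. By convexity of the trace of the inverse,
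$$\begin{aligned}\psi(\tau)&\le\mathbb E\operatorname{tr}\big(I+\tau^{-1}\Theta_\tau^{1/2}K_\tau\Theta_\tau^{1/2}\big)^{-1}\\&\le\eta N+\mathbb E\operatorname{tr}\big(I+\tau^{-1}\Theta_\tau^{1/2}\tilde K_\tau\Theta_\tau^{1/2}\big)^{-1}.\end{aligned}$$
The second inequality holds because the two inverses differ by a matrix of rank at most $\eta N$ and norm at most $1$.

For a fixed basis, define
$$f(\tau)=\log\det\big(\tilde K_\tau+\tau\Theta_\tau^{-1}\big),\qquad0\le\tau\le T.$$
Then $f(0)\ge-\kappa N$, and $f(T)=0$ because the matrix is empty. Away from the points $\theta_a'$, the last trace above equals $\tau f'(\tau)$. When $\tau$ reaches $\theta_a'$, index $a$ is deleted. Its diagonal entry at that moment is $\tilde K_{aa}+1\le3$. By the Hadamard–Fischer inequality, $f$ drops by at most $\log3$ for each deleted index. Hence $\int_0^Tf'(\tau)\,d\tau\le(\kappa+\log3)N$, and
$$\int_1^T\psi(\tau)\frac{d\tau}\tau\le\eta N\log T+(\kappa+\log3)N.\tag{10}$$
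Integrating (8) against $d\tau/\tau$ and using (9), (10) and $2+\log3<4$ completes the proof. $\square$

### C. Limited need for cooperation

Once the total precision is bounded, the classical Chebyshev acceleration of the Jacobi method provides a good local estimate.

**Lemma 7** (Bounded total precision)**.** *Under Assumption 1, for $r\ge1$,*
$$H_r-H_\infty\le\frac{k\operatorname{tr}M}{N(2r+1)^2}.$$

*Proof.* Let $\Delta$ be the diagonal of $M$. The Cauchy–Schwarz inequality gives $M\preceq k\Delta$. Define a polynomial $F$ of degree $r$ by
$$F(k\sin^2\phi)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi}.$$
Then $F(t)=1-tG(t)$ with $\deg G=r-1$, and $tF(t)^2\le k/(2r+1)^2$ on $[0,k]$. Set $\boldsymbol\xi=\mathbf x^0-\mathbf x^*$ and
$$\hat{\mathbf x}=\mathbf x^*+F(\Delta^{-1}M)\boldsymbol\xi=\mathbf x^0-G(\Delta^{-1}M)\Delta^{-1}\sum_aw_a\mathbf h_a(\mathbf h_a^\top\mathbf x^0-b_a).$$
The last expression shows that $\hat x_i$ is a linear unbiased estimate that uses only data in $B_r(i)$.

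The cross-covariance of $\mathbf x^0$ and $\mathbf x^*$ is $M^{-1}$. Thus $\boldsymbol\xi$ is uncorrelated with $\mathbf x^*$ and has covariance $I-M^{-1}\preceq I$. Using $M\succeq I$ and diagonalizing $\Delta^{-1/2}M\Delta^{-1/2}$, we get
$$N(H_r-H_\infty)\le\mathbb E\big\|M^{1/2}F(\Delta^{-1}M)\boldsymbol\xi\big\|^2\le\frac{k\,\mathbb E[\boldsymbol\xi^\top\Delta\boldsymbol\xi]}{(2r+1)^2}\le\frac{k\operatorname{tr}M}{(2r+1)^2}.\qquad\square$$

**Proposition 8** (Finite catalogs)**.** *For every admissible pair $(\eta,\kappa)$ and every $r\ge2$,*
$$\Gamma_{\mathcal S}(r)\le\eta+\frac{4+\kappa}{\log r}+\frac k{4r}.$$
*Consequently, Theorem 1(b) holds.*

*Proof.* Apply Proposition 6 with $T=r$. Replacing $w$ by $w'$ leaves $\mathbb G$ unchanged and cannot decrease $H_r$. Since $\operatorname{tr}M'\le(r+1)N$, Lemma 7 for the modified network gives
$$H_r\le\frac1N\operatorname{tr}M'^{-1}+\frac{k(r+1)}{(2r+1)^2}\le H_\infty+\eta+\frac{4+\kappa}{\log r}+\frac k{4r}.$$
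Theorem 1(b) follows from the admissible pairs listed after (7). $\square$

When the degrees are bounded, the gradient algorithm of [1] achieves the same accuracy with scalar messages. The only change is that very accurate sensors are treated as less accurate than they are.

**Proposition 9** (Gradient algorithm)**.** *For every $\varepsilon\in(0,1)$ there is $\sigma_0\in(0,1)$, depending only on $\mathcal S$ and $\varepsilon$, with the following property. Consider a network over $\mathcal S$ with all $\nu_i\le1$, unit vectors $\mathbf h_a$, and at most $d$ measurements $b_a$ involving each agent. Let $\Phi_0$ be obtained from $\Phi$ by raising every variance below $\sigma_0^2$ to $\sigma_0^2$. Then the iterates*
$$\mathbf x[t+1]=\mathbf x[t]-\frac{\sigma_0^2}{2(d+1)}\nabla\Phi_0(\mathbf x[t]),\qquad\mathbf x[0]=\mathbf x^0,$$
*satisfy $\frac1N\mathbb E\|\mathbf x[t]-\bar{\mathbf x}\|^2\le H_\infty+\varepsilon$ for all $t\ge(d+1)\sigma_0^{-2}\log(2/\varepsilon)$.*

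*Proof.* Choose $\eta$ and $T$ so that the loss in Proposition 6 is at most $\varepsilon/2$. Put $\sigma_0^{-2}=T+1$ and $\alpha=\sigma_0^2/(d+1)$. The matrix $M_0$ of $\Phi_0$ satisfies $I\preceq M'\preceq M_0\preceq\alpha^{-1}I$.

The iterates are linear and unbiased, so their errors can only grow if the true variances are raised to the values used in $\Phi_0$. Assume that this has been done, and let $\mathbf y$ minimize $\Phi_0$. Then $\mathbf x[t]=\mathbf y+(I-\alpha M_0)^t(\mathbf x^0-\mathbf y)$. As in Lemma 7, the two terms are uncorrelated and $\mathbf x^0-\mathbf y$ has covariance at most $I$. The average error is therefore at most $\frac1N\operatorname{tr}M_0^{-1}+(1-\alpha)^{2t}\le H_\infty+\varepsilon$. $\square$

## V. Networks that need long-range cooperation

We now build networks in which much of the information about some states is revealed only by closing long cycles.

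A *constraint* is a homogeneous linear equation on distinct agents whose coefficients are two or more of the entries of a type in $\mathcal S$. We realize it as a measurement by assigning the unused entries to new *padding* agents, whose absolute measurements will be very accurate.

An *attenuator* of size $n$ is a system of $n-1$ constraints on $n$ agents whose solutions are the multiples of one vector $\mathbf v$. It has an input agent $y$, with $v_y=1$, and an output agent $z$. Its *gain* is $\delta=v_z$ and its *load* is $\|\mathbf v\|^2$.

**Lemma 10** (Attenuators on long cycles)**.** *Suppose that $c_1,c_2,c_3$ are three entries of a type in $\mathcal S$. For $\beta\ge1$ and $r\ge1$ there is $\delta_0=\delta_0(c_1,c_2,\beta,r)>0$ with the following property. If there is an attenuator of size $n$, load at most $\beta$, and gain $\delta$ with $0<|c_3\delta|\le\delta_0$, then some network over $\mathcal S$ with $\hat\nu=1$ has*
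$$H_r-H_\infty\ge\frac1{4\beta kn}.$$
*This network has at most $C^r$ agents and degrees at most $C$, where $C$ depends only on $\beta,k,n$.*

*Proof.* Let $D=\lceil8(\beta+1)\rceil$. By [18], there is a $D$-regular graph $\mathbb F$ with girth greater than $2r+2$ and at most $C^r$ vertices. Let $E$ be its edge set, oriented arbitrarily. Place an agent at each vertex. For each edge $e=(u,u')$, add a copy of the attenuator, with input $y_e$ and output $z_e$, and the constraint
$$c_1x_u+c_2x_{u'}+c_3x_{z_e}=0.\tag{11}$$
Each edge carries $n$ constraints, each with at most $k-2$ padding agents. Hence $N\le kn|E|$, and the bounds on size and degrees hold.

Give every constraint precision $t$. Let the absolute precision be $1+t$ for padding agents and $1$ for all others. Then $M=I+tL$ and $M^B=I+tL^B$. The kernel of $L^B$ consists of the vectors that vanish at padding agents and satisfy the constraints inside $B$.

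Since $c_3\delta\ne0$, a vector in $\ker L$ is determined by its values at the $2|E|/D$ vertices of $\mathbb F$. As $t\to\infty$, we have $\operatorname{tr}M^{-1}\to\dim\ker L$. We may therefore fix $t$ so that
$$NH_\infty\le\frac{4|E|}D\le\frac{|E|}{2(\beta+1)}.$$

Now fix $e=(u,u')$ and $B=B_r(y_e)$. The vertices of $\mathbb F$ within distance $r$ of $e$ span a tree, which contains every edge that has an agent in $B$. Define $\mathbf x$ to be $\mathbf v$ on the attenuator of $e$, and zero on all other attenuators and on the padding agents. Put $x_u=0$ and solve (11) outward along the tree. The resulting vertex values have modulus at most
$$|c_3\delta/c_2|\,\max\{|c_1/c_2|,|c_2/c_1|\}^r .$$
There are at most $2D^{r+1}$ of them, so their squares sum to at most $1$ if $\delta_0$ is small.

The restriction of $\mathbf x$ to $B$ thus lies in $\ker L^B$, equals $1$ at $y_e$, and has squared norm at most $\beta+1$. Since $(I+tL^B)^{-1}$ dominates the orthogonal projection onto $\ker L^B$, we get $V_r(y_e)\ge1/(\beta+1)$. Summing over $e$ gives
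$$N(H_r-H_\infty)\ge\frac{|E|}{2(\beta+1)}\ge\frac{|E|}{4\beta}.\qquad\square$$

**Proposition 11** (All other catalogs)**.** *If $\mathcal S$ is infinite and not pairwise, then the conclusion of Theorem 1(c) holds.*

*Proof.* Fix three entries $c_1,c_2,c_3$ of one type. Since the types have bounded length, the ratios between entries of a common type form an infinite set. This set is closed under inversion. The constraint $x_j=gx_i$ is therefore available for infinitely many $g\in[-1,1]$, and we can choose distinct such values $g,g'$ arbitrarily close to each other.

On five agents $y,1,2,3,z$, impose
$$x_1=gx_y,\qquad x_2=g'x_y,\qquad c_1x_2+c_2x_3=0,\qquad c_1x_1+c_2x_3+c_3x_z=0 .$$
This is an attenuator with gain $c_1(g'-g)/c_3$, which is nonzero and arbitrarily small. Its load is at most $\beta=3+(c_1/c_2)^2+4(c_1/c_3)^2$. Lemma 10 applies for every $r$, with $\varepsilon_0=1/(20\beta k)$. $\square$

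The same construction shows that the stronger normalization in (1) is possible only for pairwise sensors.

**Corollary 12** (Unequal absolute measurements)**.** *The left-hand side of (1) tends to zero uniformly over the networks over $\mathcal S$ if and only if $\mathcal S$ is pairwise.*

*Proof.* Sufficiency is Proposition 2. For necessity, take a type with at least three entries and multiply its third entry by a small $\gamma>0$. Apply Lemma 10 to this modified type and to the trivial attenuator with one agent $y=z$. All $\nu_i$ are at most $1$, so the left-hand side of (1) is at least $1/(4k)$.

Now change units by multiplying the state of each $y_e$ by $\gamma$. This restores the original type, makes $\nu_{y_e}=\gamma$, and leaves the left-hand side of (1) unchanged. $\square$

**Remark 2** (Agents without absolute measurements)**.** *It is asked in [1] what happens when only some agents have absolute information. Letting $\nu_i\to\infty$ for the others shows that, for pairwise sensors, (1) remains valid with the sum restricted to the informed agents. No such bound holds for the uninformed ones: on a long path with one informed agent, most of them have infinite local variance.*

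Finally, the rate in Theorem 1(a) does not extend to finite catalogs, and no single rate covers all of them.

**Proposition 13** (Slow rates)**.** *(i) For $\mathcal S=\{(1,1,-1)\}$ and $r\ge1$, we have $\Gamma_{\mathcal S}(r)\ge1/(C\sqrt r)$.*

*(ii) For every positive sequence $\varepsilon_r\to0$, there is $\xi\in(0,1)$ such that $\mathcal S=\{(1,1,-1),(\xi,-1)\}$ has $\Gamma_{\mathcal S}(r)>\varepsilon_r$ for infinitely many $r$.*

*Proof.* In both cases constraints can copy and add states, and we take $(c_1,c_2,c_3)=(1,-1,1)$.

(i) The constraints $x_{j'}=x_j$ and $x_j+x_{j'}=x_{j-1}$, for $1\le j\le\ell$, form an attenuator with input $0$, output $\ell$, gain $2^{-\ell}$ and load at most $2$. Repeat the construction of Lemma 10 with $D=24$ and one change: in (11), replace $u'$ by the last agent of a chain of $\ell$ successive copies of $u'$. Then $N\le C\ell|E|$, and the bound on $\dim\ker L$ is unchanged.

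Distinct vertex agents are now at least $\ell$ hops apart, so $B_r(y_e)$ has at most $C\ell\,24^{r/\ell}$ agents. Outside the attenuator of $e$, the vector $\mathbf x$ takes only the values $0$ and $2^{-\ell}$. Take $\ell=\lceil C'\sqrt r\rceil$ with $C'$ large. The squares of these values then sum to at most $1$ over the ball. As before, $N(H_r-H_\infty)\ge|E|/6$, which gives the claim.

(ii) Let $0<p<q$ be integers. Repeated addition of $x_y$ and of $\xi x_y$, followed by one subtraction, gives an attenuator with gain $q\xi-p$, size at most $Cq$ and load at most $Cq^3$. By Lemma 10, $\Gamma_{\mathcal S}(r)\ge1/(Cq^4)$ whenever $0<|q\xi-p|\le\delta_0(q,r)$.

Choose $r_q\ge q$ with $\varepsilon_{r_q}<1/(Cq^4)$. For each $q_0$, consider the $\xi\in(0,1)$ that satisfy $0<|q\xi-p|<\delta_0(q,r_q)$ for some $0<p<q$ with $q\ge q_0$. They form a dense open set. By Baire's theorem, some $\xi$ belongs to all these sets. $\square$

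## VI. Conclusion and future work

The limited need for cooperation found in [1] has two independent explanations: relative measurements are pairwise, and they all have the same type. Either property alone guarantees that a bounded radius suffices for a given additive tolerance on the average error, whatever the graph and the variances. When both fail, no bounded radius suffices.

The optimal rate for integer catalogs remains open. For the single type $(1,1,-1)$, our bounds place the radius needed for tolerance $\varepsilon$ between $\Omega(\varepsilon^{-2})$ and $\exp(O(1/\varepsilon))$. Our results also concern static states only. It would be interesting to obtain a similar classification for filtering, where future measurements are unavailable.
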